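# Limits of robust stabilization of diagonal and triangular switching systems under an average dwell time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Huang and Xiao showed that a triangular switching system with a negative Liao-type exponent remains exponentially stable under small perturbations of linear growth. We determine how far their admissible perturbation size can be improved when the switching law is chosen optimally, subject to an average dwell time $h$. Consider $d$-dimensional subsystems with normalized coefficients, a fixed convex combination of which has all diagonal entries at most $-\varepsilon$, where $0<\varepsilon\le1/300$. Up to absolute constants multiplying $\varepsilon$ and $h$, the largest size that can be guaranteed is $\varepsilon e^{-h\Phi}$ for diagonal subsystems and $(\varepsilon e^{-h\Psi})^d$ for triangular ones. Here $\Phi=\min\{\sqrt d,\varepsilon^{-1}\log(2+\varepsilon^2d)\}$ and $\Psi=\min\{\sqrt d,\varepsilon^{-1}\}$. The upper bounds come from time-invariant examples that defeat every admissible law. The matching laws exist for time-varying subsystems as well.

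## 1. Introduction

Let $d\ge2$, let $\mathcal I$ be a finite set, and put $\mathbb R_+=[0,\infty)$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $e_1,\dots,e_d$ for the standard basis. Let $\mathbf A=\{A_i\}_{i\in\mathcal I}$ be a family of continuous real matrix functions

$$A_i(t)=\operatorname{diag}a_i(t)+N_i(t),\qquad a_i(t)=(a_i^1(t),\dots,a_i^d(t)),$$

where $N_i(t)$ is strictly upper triangular. A *perturbation of size $L$* is a family of continuous maps with $\|F_i(t,x)\|\le L\|x\|$. A *switching law* is a piecewise constant, left continuous map $u\colon\mathbb R_+\to\mathcal I$ with a finite number $\nu_u(t)$ of switching times in each interval $(0,t)$. These data define the system

$$\dot x(t)=A_{u(t)}(t)x(t)+F_{u(t)}(t,x(t)).\tag{1.1}$$

We call it *exponentially stable* if every solution has a negative Lyapunov exponent.

Extending [2], Dai, Huang and Xiao [1] cut the time axis into blocks $[t_{k-1},t_k]$ of length at most $\Delta T_*$ and define the Liao-type exponent

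$$\chi=\limsup_{m\to\infty}\frac1{t_m}\sum_{k=1}^m\max_j\int_{t_{k-1}}^{t_k}a^j_{u(t)}(t)\,dt .$$

They prove that if $\chi<0$, then (1.1) is exponentially stable for all $L$ below some $\delta>0$. For diagonal subsystems they obtain

$$\delta=|\chi|\exp(-2\gamma\Delta T_*),\tag{1.2}$$

where $\gamma$ is the oscillation of the diagonal entries. The criterion allows every subsystem to be unstable, and they propose it as a guide for choosing $u$.

This raises the question of how large $\delta$ can be made, by any criterion and any choice of $u$. Arbitrarily fast switching reproduces an averaged system, so the question is of interest when the switching frequency is bounded.

The closest earlier result is due to Dai [3]. For constant matrices that generate a solvable Lie algebra and have a Hurwitz convex combination, he shows that random laws with unit dwell time tolerate perturbations of some positive size. The averaging estimates of [4, 5, 6] give sufficient switching frequencies for periodic laws. The attainability of the central exponent [7] gives destabilizing perturbations for one fixed system. To our knowledge, the optimum over switching laws has not been determined before.

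We determine it in the worst case, up to absolute constants (Corollary 4.2). Under the normalization of Section 2, and for a margin $\varepsilon\le\min\{d^{-1/2},1/300\}$, the answer has three features.

(i) For diagonal subsystems it lies between $\varepsilon/\cosh(\pi h\sqrt d)$ and $\varepsilon/\cosh(ch\sqrt d)$. On our example, (1.2) never certifies more than $\varepsilon e^{-chd}$. Thus $d$ can be improved to $\sqrt d$ in the exponent, and no further.

(ii) For triangular subsystems the exponent has order $hd^{3/2}$.

(iii) In both cases a single constant linear perturbation defeats all admissible laws at once.

Section 2 defines the optimal radius and constructs the basic example. Section 3 proves the upper bounds, and Section 4 constructs laws that match them. Section 5 contains concluding remarks. Throughout, $c,C,C_1,\dots$ denote positive absolute constants.

## 2. The optimal stability radius

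For $\varepsilon>0$, let $\mathcal T(d,\varepsilon)$ be the class of families that satisfy

$$\|a_i(t)\|_\infty\le1,\qquad\|N_i(t)\|\le1$$

and admit a probability vector $p=(p_i)$ with

$$\bar a^j(t):=\sum_ip_ia_i^j(t)\le-\varepsilon\qquad\text{for all }j\text{ and }t.\tag{2.1}$$

Let $\mathcal D(d,\varepsilon)$ be the subclass in which all $N_i$ vanish.

For bounded coefficients, the first two bounds only fix the unit of time. For time-invariant subsystems, (2.1) is necessary if some law is to give the unperturbed system a Lyapunov exponent at most $-\varepsilon$. Indeed, one may take for $p$ a limit point of the occupation frequencies.

**Definition 2.1.** The *stability radius* $r(\mathbf A_u)$ is the supremum of those $L$ for which (1.1) is exponentially stable under every perturbation of size $L$. It is $0$ if there is no such $L$. For $h>0$ put

$$\mathcal U_h=\Big\{u:\limsup_{t\to\infty}\frac{\nu_u(t)}t\le\frac1h\Big\},\qquad r_h(\mathbf A)=\sup_{u\in\mathcal U_h}r(\mathbf A_u).$$

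The class $\mathcal U_h$ contains every law with dwell time $h$, or with average dwell time $h$ in the sense of [8]. No valid criterion can give $\delta>r_h(\mathbf A)$ for such a law.

Our examples use a standard form of Kashin's theorem [9]. We include its short proof.

**Lemma 2.2.** *If $b\ge256n$, there are $\xi_1,\dots,\xi_b\in\{\pm1\}^n$ such that*

$$\frac1b\sum_{l=1}^b|\langle\xi_l,y\rangle|\ge\frac14\|y\|\qquad\text{for all }y\in\mathbb R^n.\tag{2.2}$$

*Proof.* Choose the $\xi_l$ independently and uniformly. For $\|y\|=1$, the variable $\langle\xi_1,y\rangle$ has second moment $1$ and fourth moment at most $3$. By Hölder's inequality, $\mathbb E|\langle\xi_1,y\rangle|\ge3^{-1/2}>1/2$. Symmetrization and the contraction principle [10, Lemma 6.3 and Theorem 4.12] each cost a factor $2$, and give

$$\mathbb E\sup_{\|y\|=1}\Big|\frac1b\sum_l|\langle\xi_l,y\rangle|-\mathbb E|\langle\xi_1,y\rangle|\Big|\le4\,\mathbb E\Big\|\frac1b\sum_l\xi_l\Big\|\le4\sqrt{n/b}\le\frac14 .$$

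Hence some outcome satisfies (2.2). $\square$

For $y\in\mathbb R^n$, let $y^\circ$ be obtained by subtracting from each entry the mean of the entries. Then $\langle\xi^\circ,y\rangle=\langle\xi,y^\circ\rangle$. If $\tau\in\mathbb R^n$ is nonnegative and has at least $n/2$ zero entries, then

$$\|\tau^\circ\|_1\ge\|\tau\|_1.\tag{2.3}$$

This holds because the positive and negative parts of $\tau^\circ$ have equal mass, and the negative part has mass at least $\|\tau\|_1/2$.

We keep the notation

$$\Phi=\min\Big\{\sqrt d,\ \frac{\log(2+\varepsilon^2d)}\varepsilon\Big\},\qquad\Psi=\min\Big\{\sqrt d,\ \frac1\varepsilon\Big\}.$$

**Example 2.3.** Let $0<\varepsilon\le1/300$ and $b=\lfloor d/2\rfloor\ge d/3$. Let $n$ be the largest even integer not exceeding $\min\{\max(2,b/256),(200\varepsilon)^{-2}\}$. Then $n\ge2$ and

$$\frac{\Psi}{300}\le\sqrt n\le\frac1{200\varepsilon}.\tag{2.4}$$

If $n>2$, take $\xi_1,\dots,\xi_b$ from Lemma 2.2. If $n=2$, take every $\xi_l=(1,-1)$. In either case (2.2) holds for all $y$ whose entries sum to zero. Define $v_1,\dots,v_n\in[-\frac12,\frac12]^d$ by

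$$v_i^{2l}=-v_i^{2l-1}=\tfrac14(\xi_l^\circ)_i\qquad(1\le l\le b),$$

with $v_i^d=0$ when $d$ is odd. Let $N$ have ones on the superdiagonal and zeros elsewhere, and put

$$A_i=\operatorname{diag}v_i-\varepsilon I,\qquad B_i=A_i+N .$$

Since $\sum_iv_i=0$, we have $\mathbf A\in\mathcal D(d,\varepsilon)$ and $\mathbf B\in\mathcal T(d,\varepsilon)$.

Cycle through the subsystems, spending time $h$ in each. With one cycle per block, the Lyapunov and Liao-type exponents both equal $-\varepsilon$, however large $h$ is. Thus slow switching costs nothing in the absence of perturbations.

## 3. Instability under every admissible switching law

**Theorem 3.1.** *Let $d\ge2$, $0<\varepsilon\le1/300$ and $c_0=10^{-6}$.*

*(a) Let $\mathbf A,\mathbf B$ be as in Example 2.3. Let $h>0$ and $\beta>\varepsilon/\cosh(c_0h\Psi)$. Perturb $\mathbf A$ by $F(x)=\beta(x_2,\dots,x_d,x_1)$, and perturb $\mathbf B$ by $F(x)=\beta^dx_1e_d$. In both systems, for every $u\in\mathcal U_h$, every solution with positive initial coordinates grows exponentially. Hence*

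$$r_h(\mathbf A)\le\frac{\varepsilon}{\cosh(c_0h\Psi)},\qquad r_h(\mathbf B)\le\Big(\frac{\varepsilon}{\cosh(c_0h\Psi)}\Big)^d .$$

*(b) There is a time-invariant family $\mathbf A'\in\mathcal D(d,\varepsilon)$, with at most $d$ subsystems, such that*

$$r_h(\mathbf A')\le3\varepsilon e^{-c_0h\Phi}\qquad\text{for all }h>0 .$$

*Proof.* For (a) we follow the geometric mean of the coordinates, a device that appears for a planar system in [11, Example 3.10]. The point is that slow switching forces neighbouring coordinates apart, which makes the coupling more effective.

The substitution $x_j=\beta^jy_j$ turns the perturbed system for $\mathbf B$ into the one for $\mathbf A$. So it suffices to consider

$$\dot x_j=(v_u^j-\varepsilon)x_j+\beta x_{j+1},\qquad j\in\mathbb Z/d\mathbb Z .$$

Positive solutions remain positive. Put

$$z_j=\log\frac{x_{j+1}}{x_j},\qquad E=\frac1d\sum_je^{z_j},\qquad m=\frac1d\sum_jz_j^+=\frac1{2d}\sum_j|z_j|,$$

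where the last equality uses $\sum_jz_j=0$. Let $\bar E(t)$ and $\bar m(t)$ be the time averages of $E$ and $m$ over $[0,t]$. Since $\sum_jv_i^j=0$ for each $i$,

$$\frac1d\sum_j\log\frac{x_j(t)}{x_j(0)}=\big(\beta\bar E(t)-\varepsilon\big)t.\tag{3.1}$$

The function $\psi(z)=e^z-1-z$ is convex and satisfies $\psi(z)\ge\psi(z^+)$. Therefore

$$E=1+\frac1d\sum_j\psi(z_j)\ge1+\psi(m)\ge\cosh m .$$

By Jensen's inequality,

$$\bar E\ge\cosh\bar m.\tag{3.2}$$

Next let $T=nh/4$. Integrating $\dot z_j=v_u^{j+1}-v_u^j+\beta(e^{z_{j+1}}-e^{z_j})$ gives

$$Y(s):=\frac1d\sum_j\Big|\int_s^{s+T}(v_u^{j+1}-v_u^j)\Big|\le2m(s)+2m(s+T)+2\beta\int_s^{s+T}E.\tag{3.3}$$

Call $s$ *good* if $(s,s+T)$ contains fewer than $n/2$ switching times. For good $s$, the vector $\tau$ of times spent in the subsystems during this interval has at least $n/2$ zero entries. Keep only the terms $j=2l-1$ in $Y(s)$. By (2.2) and (2.3),

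$$Y(s)\ge\frac1{2d}\sum_{l=1}^b|\langle\xi_l,\tau^\circ\rangle|\ge\frac b{8d}\|\tau^\circ\|\ge\frac T{24\sqrt n}.$$

A given switching time lies in $(s,s+T)$ for a set of $s$ of measure $T$. Hence the points of $[0,t-T]$ that are not good have measure at most $2T\nu_u(t)/n\le(\frac12+o(1))t$. Integrating (3.3) over $[0,t-T]$ and dividing by $t$ yields

$$\frac T{48\sqrt n}-o(1)\le4\bar m(t)+2T\beta\bar E(t).$$

So for each large $t$, either $\beta\bar E(t)\ge1/(192\sqrt n)$ or $\bar m(t)\ge h\sqrt n/1536-o(1)$. By (3.2) and (2.4),

$$\liminf_{t\to\infty}\beta\bar E(t)\ge\min\Big\{\frac{200}{192}\,\varepsilon,\ \beta\cosh(c_0h\Psi)\Big\}>\varepsilon .$$

Together with (3.1), this proves (a).

We turn to (b). If $\varepsilon^2d\le1$, then $\Phi\le\Psi$, and (a) allows us to take $\mathbf A'=\mathbf A$. So assume $\varepsilon^2d>1$. In the spirit of Millionshchikov's method [7], the perturbation will pass the solution from one temporarily growing coordinate to the next.

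Let $q$ be the largest even integer not exceeding $(64\varepsilon)^{-2}$, and put

$$b=256q,\qquad\ell=\lfloor\log_2(16\varepsilon^2d)\rfloor,\qquad n=q\ell .$$

Then $n\le b2^\ell\le d$ and $\ell\ge\log(2+\varepsilon^2d)$. Take $\xi_1,\dots,\xi_b\in\{\pm1\}^q$ from Lemma 2.2. List the $b2^\ell$ vectors

$$(\sigma_1\xi_l,\dots,\sigma_\ell\xi_l)\in\{\pm1\}^n,\qquad1\le l\le b,\quad\sigma\in\{\pm1\}^\ell,$$

as $\zeta_1,\zeta_2,\dots$. Redefine $v_i^j=\frac14(\zeta_j^\circ)_i$ for $j\le b2^\ell$, and $v_i^j=0$ for the remaining $j$. The matrices $A_i'=\operatorname{diag}v_i-\varepsilon I$, $1\le i\le n$, form a family in $\mathcal D(d,\varepsilon)$.

For $\tau\in\mathbb R^n$, split $\tau^\circ$ into consecutive pieces $y_1,\dots,y_\ell\in\mathbb R^q$. Maximizing over $\sigma$ and then averaging over $l$ gives

$$\max_j\sum_i\tau_iv_i^j=\frac14\max_l\sum_{k=1}^\ell|\langle\xi_l,y_k\rangle|\ge\frac1{16}\sum_k\|y_k\|\ge\frac{\|\tau^\circ\|_1}{16\sqrt q}\ge4\varepsilon\|\tau^\circ\|_1.\tag{3.4}$$

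Fix $u\in\mathcal U_h$. Let $T=nh/8$ and $g(t)=\sin^2(\pi t/T)$. For $k\ge1$ define

$$\phi_k(t)=\begin{cases}\frac2T\int_{(k-1)T}^tg,&(k-1)T\le t\le kT,\\[2pt]\frac2T\int_t^{(k+1)T}g,&kT\le t\le(k+1)T,\end{cases}$$

and $\phi_k=0$ elsewhere. Then $\int\phi_k=T$. Let $j_k$ maximize $\int\phi_kv_u^j$ over $j$, and let $\Gamma_k$ be the maximum.

Apply (3.4) with $\tau_i=\int_{\{u=i\}}\phi_k$. It shows that $\Gamma_k\ge0$ always. By (2.3), it also shows that $\Gamma_k\ge4\varepsilon T$ whenever $((k-1)T,(k+1)T)$ contains fewer than $n/2$ switching times. This condition fails for at most $4\nu_u(KT)/n\le(\frac12+o(1))K$ indices $k<K$. Hence

$$\sum_{k<K}\Gamma_k\ge(2\varepsilon T-o(1))K.\tag{3.5}$$

Define a continuous perturbation of size $L$ by $F=0$ for $t\le T$, and

$$F(t,x)=Lg(t)\,x_{j_k}e_{j_{k+1}}\qquad\text{for }kT\le t\le(k+1)T,\quad k\ge1 .$$

For a positive solution, use variation of constants and then Jensen's inequality for the density $2g/T$:

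$$\begin{aligned}\frac{x_{j_{k+1}}((k+1)T)}{x_{j_k}(kT)}&\ge Le^{-\varepsilon T}\int_{kT}^{(k+1)T}g(s)\exp\Big(\int_{kT}^sv_u^{j_k}+\int_s^{(k+1)T}v_u^{j_{k+1}}\Big)ds\\&\ge\frac{LT}2\exp\Big(-\varepsilon T+\int_{kT}^{(k+1)T}\big(\phi_kv_u^{j_k}+\phi_{k+1}v_u^{j_{k+1}}\big)\Big).\end{aligned}$$

Multiplying these inequalities and using (3.5), we obtain

$$\log x_{j_K}(KT)\ge K\big(\log(LT/2)+\varepsilon T-o(1)\big).$$

Thus $r(\mathbf A'_u)\le2T^{-1}e^{-\varepsilon T}$. Also $r(\mathbf A'_u)\le\varepsilon$, because $F(x)=\varepsilon x$ produces a linear system of trace zero.

Use the first bound when $\varepsilon T\ge1$ and the second otherwise. This gives $r(\mathbf A_u')\le3\varepsilon e^{-\varepsilon T}$. Finally $q\ge1/(8192\varepsilon^2)$, so $\varepsilon T\ge h\ell/(65536\varepsilon)\ge c_0h\Phi$. $\square$

The perturbations in (a) do not depend on $u$. So the instability persists when the controller knows the perturbation and uses state feedback, provided the resulting signal lies in $\mathcal U_h$.

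## 4. A matching criterion of global exponential stability

**Theorem 4.1.** *Let $d\ge2$, $0<\varepsilon\le1/2$, $h>0$ and $\mathbf A\in\mathcal T(d,\varepsilon)$.*

*(a) We have $r_h(\mathbf A)\ge\frac12\big(\varepsilon e^{-2\pi h\sqrt d}\big)^d$. If $\mathbf A$ is diagonal, then $r_h(\mathbf A)\ge\varepsilon/\cosh(\pi h\sqrt d)$.*

*(b) If $\mathbf A$ is diagonal, some law that switches only at multiples of $h$ satisfies*

$$r(\mathbf A_u)\ge\frac\varepsilon2\exp\Big(-Ch\,\frac{\log(2+\varepsilon^2d)}\varepsilon\Big).$$

*(c) Let the values of $u$ on the intervals $((n-1)h,nh]$ be independent, with the distribution $p$ of (2.1). Then almost surely*

$$r(\mathbf A_u)\ge\big(c\,\varepsilon e^{-Ch/\varepsilon}\big)^d .$$

Theorems 3.1 and 4.1 together give the result announced in the abstract.

**Corollary 4.2.** *For all $d\ge2$, $0<\varepsilon\le1/300$ and $h>0$,*

$$\tfrac12\,\varepsilon e^{-Ch\Phi}\le\inf_{\mathbf A\in\mathcal D(d,\varepsilon)}r_h(\mathbf A)\le3\varepsilon e^{-ch\Phi},$$

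$$\big(c\,\varepsilon e^{-Ch\Psi}\big)^d\le\inf_{\mathbf A\in\mathcal T(d,\varepsilon)}r_h(\mathbf A)\le\big(2\varepsilon e^{-ch\Psi}\big)^d .$$

The proof of Theorem 4.1 needs two lemmas. Call $u$ *$(R,P)$-balanced* if, on each block $[mP,(m+1)P]$, the function $a_u-\bar a$ has a primitive with values in $[-R,R]^d$. The first lemma adapts the blockwise change of variables in [1]. Its exponential loss depends on $R$ rather than on the block length.

**Lemma 4.3.** *Let $\mathbf A\in\mathcal T(d,\varepsilon)$ with $\varepsilon\le1/2$. Let $u$ be $(R,P)$-balanced, with $\varepsilon':=\varepsilon-2R/P>0$. Then $r(\mathbf A_u)\ge\frac12(\varepsilon'e^{-4R})^d$. If $\mathbf A$ is diagonal, then $r(\mathbf A_u)\ge\varepsilon'/\cosh 2R$.*

*Proof.* Suppose first that $\mathbf A$ is diagonal. On a block, let $s$ be the primitive, and put $H=\operatorname{diag}(e^{-s_j})$ and $y=Hx$. Then

$$\frac12\frac d{dt}\|y\|^2\le-\varepsilon\|y\|^2+L\|Hy\|\,\|H^{-1}y\|\le(-\varepsilon+L\cosh2R)\|y\|^2,$$

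since $\frac12(\|Hy\|^2+\|H^{-1}y\|^2)=\sum_jy_j^2\cosh2s_j$. Each block therefore multiplies $\|x\|$ by at most $\exp((-\varepsilon'+L\cosh2R)P)$. This proves the diagonal bound.

In general, an interval of length $t$ meets at most $t/P+2$ blocks. Over such an interval, the transition matrix of the diagonal part has norm at most $Me^{-\varepsilon't}$, where $M=e^{4R}$. Expand the full transition matrix by iterated variation of constants. All terms with $d$ or more strictly upper triangular factors vanish, so its norm is at most

$$\omega(t)=Me^{-\varepsilon't}\sum_{k<d}\frac{(Mt)^k}{k!},\qquad\text{and}\qquad\int_0^\infty\omega=\sum_{k=1}^d\Big(\frac M{\varepsilon'}\Big)^k\le2\Big(\frac M{\varepsilon'}\Big)^d .$$

Every solution of (1.1) satisfies

$$\|x(t)\|\le\omega(t)\|x(0)\|+L\int_0^t\omega(t-s)\|x(s)\|\,ds .$$

If $L\int\omega<1$, then $L\int e^{\lambda t}\omega(t)\,dt<1$ for some $\lambda\in(0,\varepsilon')$. It follows that $e^{\lambda t}\|x(t)\|$ is bounded. $\square$

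The second lemma is a standard extension of a theorem of Spencer [12], who treated $k=d$. Put $f(k)=\sqrt{k\log(2+d/k)}$.

**Lemma 4.4.** *For any $w_1,\dots,w_k\in[-1,1]^d$ there are signs $\sigma_i$ with $\|\sum_{i\le m}\sigma_iw_i\|_\infty\le C_1f(k)$ for all $m\le k$.*

*Proof.* We use the partial colouring theorem of Lovett and Meka [13], with its approximation parameter sent to zero. It says the following. Let $x\in[-1,1]^n$, let $y_\alpha\in\mathbb R^n$ be finitely many vectors, and let $\lambda_\alpha\ge0$ satisfy $\sum_\alpha e^{-\lambda_\alpha^2/16}\le n/16$. Then some $x'\in[-1,1]^n$ has at least $n/2$ entries equal to $\pm1$ and satisfies $|\langle x'-x,y_\alpha\rangle|\le\lambda_\alpha\|y_\alpha\|$ for all $\alpha$.

Start with all coefficients zero. When $n$ coefficients are not yet $\pm1$, renumber them in order. For each $j\le d$, and each dyadic interval of length $2^l$ contained in $\{1,\dots,n\}$, take for $y_\alpha$ the restriction of $(w_i^j)_i$ to that interval. Give it the threshold $\lambda_l$ defined by

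$$\lambda_l^2=16\log\big(32(2+d/n)(n2^{-l})^2\big).$$

Then $\sum_\alpha e^{-\lambda_\alpha^2/16}\le\frac1{32}\sum_{2^l\le n}2^l\le n/16$, so the theorem applies.

A prefix is a disjoint union of at most one dyadic interval of each length. Its weighted sum therefore changes by at most $\sum_l\lambda_l2^{l/2}\le Cf(n)$ in each coordinate. After $m$ rounds, at most $k2^{-m}$ coefficients remain. The function $f$ is increasing and $f(k2^{-m})\le2^{-m/2}\sqrt{m+1}\,f(k)$, so the total change is at most $C_1f(k)$. $\square$

*Proof of Theorem 4.1.* **(a)** We move a point inside a cube with the velocities $a_i-\bar a$, changing velocity only as often as is needed to preserve a fixed density. This is the principle of the coordinate sampler [14]. Densities on the cube with small directional variation are used for other purposes in [15, 16].

Fix $R>R_0>\pi h\sqrt d/2$. Take $P$ so large that $\pi P\sqrt d/(2R_0)<P/h-1$. Let

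$$\rho(x)=\prod_{j=1}^dR_0^{-1}\cos^2\frac{\pi x_j}{2R_0}\quad\text{on }[-R_0,R_0]^d,\qquad\rho=0\quad\text{elsewhere}.$$

This is a probability density with Lipschitz gradient. Under $\rho$, the variables $\tan(\pi x_j/2R_0)$ are independent, with mean $0$ and variance $1$. The Cauchy–Schwarz inequality therefore gives, for every $w\in\mathbb R^d$,

$$\|\rho(\cdot-w)-\rho\|_{L^1}\le\|\partial_w\rho\|_{L^1}\le\pi\|w\|/R_0.\tag{4.1}$$

Divide a block of length $P$ into steps of a small length $\eta$. Let $w_{k,i}$ be the integral of $a_i-\bar a$ over step $k$. Then

$$\sum_ip_iw_{k,i}=0,\qquad\sum_ip_i\|w_{k,i}\|\le\eta\sqrt d,$$

the latter because $\sum_ip_i\|a_i-\bar a\|^2\le d$.

Let $\mu=\rho\otimes p$ on $\mathbb R^d\times\mathcal I$, and let $\mu_k$ be its image under $(x,i)\mapsto(x+w_{k,i},i)$. By (4.1), the total variation distance between $\mu_k$ and $\mu$ is at most $\pi\eta\sqrt d/(2R_0)$. The distance between their $x$-marginals is $O(\eta^2)$, uniformly in $k$, since the first-order Taylor terms of $\sum_ip_i\rho(x-w_{k,i})$ cancel.

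Couple $\mu_k$ with $\mu$ as follows. Leave their common part in place. The $x$-marginals of the two remainders differ by the same signed measure as those of $\mu_k$ and $\mu$. Couple these marginals maximally, and draw the indices from their conditional distributions. Under this coupling the index changes with probability at most $\pi\eta\sqrt d/(2R_0)$, and the position changes with probability $O(\eta^2)$.

Alternating translations and couplings gives a Markov chain $(X_k,I_k)$ in which every state has distribution $\mu$. With probability $1-O(\eta)$, we have $X_{k+1}=X_k+w_{k,I_k}$ throughout the block. For small $\eta$, the expected number of index changes conditional on this event is below $P/h-1$.

Choose a realization in this event with fewer than $P/h-1$ changes, and let $u=I_k$ on step $k$. The primitive of $a_u-\bar a$ starting at $X_1$ passes through every $X_k$. Its maximum norm is therefore at most $R_0+2\eta\le R$.

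Doing this on every block gives an $(R,P)$-balanced law in $\mathcal U_h$. Apply Lemma 4.3, let $P\to\infty$, and then let $R\downarrow\pi h\sqrt d/2$.

**(b)** We use the halving method of discrepancy theory, as in [17]. Consider a block of $k$ slots of length $h$. Let $b_{m,i}\in[-1,1]^d$ be the mean of $a_i$ over slot $m$. Assign to each slot a list of $2^J$ indices whose empirical distribution is within $\ell^1$-distance $1/k$ of $p$. The *value* of slot $m$ is the average of $b_{m,i}$ over its list.

Suppose the lists have length $2^{l+1}$. Pair the entries within each list. Apply Lemma 4.4 to the $k2^l$ half-differences $\frac12(b_{m,i}-b_{m,i'})$, ordered by slot, and keep from each pair the entry selected by its sign. Every partial sum of the slot values changes, in the maximum norm, by at most

$$2^{-l}C_1f(k2^l)\le2^{-l/2}C_1f(k).$$

After $J$ halvings one index remains in each slot, and this defines $u$. The primitive of $a_u-\bar a$ starting at zero is bounded by $h(1+4C_1f(k))$ at the ends of the slots. Hence it is bounded by $C_2hf(k)$ throughout the block, for some $C_2\ge1$.

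Let $\Lambda=\log(2+\varepsilon^2d)$ and $k=\lceil16C_2^2\Lambda/\varepsilon^2\rceil$. Then $d/k\le\varepsilon^2d$. Treating every block in this way gives an $(R,kh)$-balanced law with $R=C_2h\sqrt{k\Lambda}$. Here $2R/(kh)\le\varepsilon/2$ and $R\le Ch\Lambda/\varepsilon$, so Lemma 4.3 gives (b).

**(c)** A random law need not be balanced, so we use a small-gain argument for fractional moments. Put $\kappa=\varepsilon/2$ and $M_j(t)=\int_0^t(a_u^j-\bar a^j)$. Let $w$ solve

$$\dot w_j=(\dot M_j-\kappa)w_j+\sum_{k>j}w_k+L\sum_{k=1}^dw_k,\qquad w_j(0)=1.\tag{4.2}$$

The off-diagonal coefficients of (4.2) are nonnegative. By comparison,

$$e^{\kappa t}|x_j(t)|\le\|x(0)\|\,w_j(t)$$

for every solution of (1.1) under every perturbation of size $L$. It therefore suffices to show that $w$ is almost surely bounded.

Let $\theta=\min\{1,\kappa/(4h)\}$. Since $\theta\kappa h\le1$, there is a multiple $T$ of $h$ with $1\le\theta\kappa T\le2$. Put $Q_m=(mT,(m+1)T]$, and let $\mathcal F_n$ be generated by the values of $u$ on the first $n$ slots. Consider nonnegative continuous processes $\varphi$ whose restriction to $[0,nh]$ is $\mathcal F_n$-measurable for every $n$. Fix a finite horizon $H$ and set

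$$[\varphi]=\sum_{0\le m<H}\mathbb E\sup_{Q_m}\varphi^\theta .$$

This functional is subadditive, because $\theta\le1$. For $M=M_j$ define

$$G\varphi(t)=\int_0^te^{M(t)-M(s)-\kappa(t-s)}\varphi(s)\,ds .$$

We claim that, with $C_3=16e^3/(1-e^{-1/2})$,

$$[e^{M(t)-\kappa t}]\le C_3,\qquad[G\varphi]\le C_3T^\theta[\varphi].\tag{4.3}$$

For a slot $((n-1)h,nh]\subset Q_m$ and an integer $l\ge0$, let

$$Z_{n,l}=\sup\big\{e^{\theta(M(t)-M(s))}:(n-1)h\le s\le t\le(m+l+1)T\big\}.$$

Since $|\dot M|\le2$, we have $Z_{n,l}\le e^{4\theta h}e^{2\theta M^*}\le2e^{2\theta M^*}$, where

$$M^*=\max_{0\le k\le(l+1)T/h}|M((n+k)h)-M(nh)|$$

is independent of $\mathcal F_n$. The slot increments of $M$ are independent and centred, and each ranges over an interval of length at most $2h$. Apply Doob's $L^2$ inequality to the submartingales $\exp\big(\pm\theta(M((n+k)h)-M(nh))\big)$, and then Hoeffding's lemma. This gives

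$$\mathbb E[Z_{n,l}\mid\mathcal F_n]\le16e^{2\theta^2h(l+1)T}\le16e^{\theta\kappa T(l+1)/2}=:\alpha_l.\tag{4.4}$$

For $0<\lambda<\sup_{Q_m}\varphi^\theta$, let $n(\lambda)$ be the first slot of $Q_m$ on which $\varphi^\theta$ exceeds $\lambda$. If $s\in Q_m$ and $s\le t\le(m+l+1)T$, then

$$\varphi(s)^\theta e^{\theta(M(t)-M(s))}\le\int_0^{\sup_{Q_m}\varphi^\theta}Z_{n(\lambda),l}\,d\lambda .$$

The event $\{n(\lambda)=n\}$ belongs to $\mathcal F_n$. By (4.4), the right-hand side has expectation at most $\alpha_l\,\mathbb E\sup_{Q_m}\varphi^\theta$.

Now split the integral defining $G\varphi$ over the intervals $Q_m$. For $s\in Q_m$ and $t\in Q_{m+l}$ we have $t-s\ge(l-1)T$. Subadditivity of the power $\theta$ gives

$$[G\varphi]\le T^\theta[\varphi]\sum_{l\ge0}\alpha_le^{-\theta\kappa T(l-1)}\le C_3T^\theta[\varphi].$$

The first inequality in (4.3) follows from (4.4) with $n=1$ and $s=0$, by summing the same series. This proves the claim.

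We have $T^\theta\le(4/\varepsilon)^\theta\theta^{-\theta}\le6\varepsilon^{-\theta}$. Put $K=6C_3\varepsilon^{-\theta}$ and $W=\sum_j[w_j]$, which is finite. Variation of constants in (4.2), together with (4.3), gives

$$[w_j]\le C_3+KL^\theta W+K\sum_{k>j}[w_k].$$

By downward induction on $j$,

$$W\le\frac{(1+K)^d-1}K\,(C_3+KL^\theta W)\le(2K)^d(1+L^\theta W).$$

Take $L=(4K)^{-d/\theta}$. Then $W\le2(2K)^d$ for every horizon $H$, so $w$ is almost surely bounded. Finally,

$$L=\big(\varepsilon(24C_3)^{-1/\theta}\big)^d\qquad\text{and}\qquad1/\theta\le1+8h/\varepsilon .$$

This proves (c). $\square$

The next example compares Theorem 4.1 with the best possible use of (1.2).

**Example 4.5.** Let $\mathbf A$ be the diagonal family of Example 2.3, with $\varepsilon\le\min\{d^{-1/2},1/300\}$. Then $n\ge d/300^2$. Take any $u\in\mathcal U_h$ and any blocks of length at most $\Delta T_*$.

On every block $\max_j\int v_u^j\ge0$, so $\chi\ge-\varepsilon$. On a block of length $S$ with fewer than $n/2$ interior switching times, (2.2)–(2.4) give

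$$\max_j\int v_u^j\ge\frac S{16\sqrt n}\ge12\varepsilon S .$$

If $\Delta T_*\le nh/4$, such blocks asymptotically cover at least half of the time, and then $\chi\ge5\varepsilon$. Hence $\chi<0$ forces $\Delta T_*>nh/4$.

Applying (2.2) to a centred standard basis vector of $\mathbb R^n$ gives $\|v_i\|_\infty\ge1/24$ for every $i$. The coordinates come in opposite pairs, so $\gamma\ge1/12$. Consequently (1.2) gives at most

$$\varepsilon e^{-nh/24}\le\varepsilon e^{-chd},$$

whatever law and blocks are used. The true optimum satisfies

$$\frac\varepsilon{\cosh(\pi h\sqrt d)}\le r_h(\mathbf A)\le\frac\varepsilon{\cosh(c_0h\sqrt d)} .$$

## 5. Concluding remarks

Corollary 4.2 determines, for $\varepsilon\le1/300$ and up to absolute constants, the best perturbation size that can be guaranteed from $d$, $\varepsilon$ and $h$ alone. It adds the following to [1] and [3].

1. Let $\varepsilon\le\min\{d^{-1/2},1/300\}$ and $0<L<\varepsilon$. To protect every family in $\mathcal D(d,\varepsilon)$ against perturbations of size $L$, an average switching frequency of order $\sqrt d/\operatorname{arccosh}(\varepsilon/L)$ is necessary and sufficient.

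2. For real triangular families, Theorem 4.1(c) gives an explicit almost sure radius for the random laws of [3]. When $d^{-1/2}\le\varepsilon\le1/300$, no other choice of laws in $\mathcal U_h$ improves on it in the worst case, apart from the constants.

For $d^{-1/2}\le\varepsilon\le1/300$, parts (b) and (c) of Theorem 4.1 show that Corollary 4.2 also holds under a strict dwell time $h$. For smaller margins the upper bounds still apply to strict dwell times, but the matching laws constructed here obey the constraint only on average. The absolute constants have not been optimized.
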